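# Exact Bounded PPS Sampling in Three Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EB-PPS scheme of Hentschel, Haas, and Tian maintains, in one pass over a weighted stream, a sample of at most $n$ items whose appearance probabilities are exactly proportional to the weights. Its known correctness proof rests on separate case analyses of a downsampling operation and a union operation. We give a short, self-contained proof. When probabilities are attached to the cells of an array rather than to the items, both operations become the same biased swap, which is correct because a swap conserves total probability. The resulting form of EB-PPS makes at most three swaps per item. No amortization argument is needed, and the $O(1)$ amortized processing time improves to $O(1)$ in the worst case.

## 1. Introduction

Sampling with *probability proportional to size* (PPS) is a standard way to summarize a large weighted dataset. One would like a sample of $n$ items in which item $x_i$ appears with probability proportional to its weight $w_i$. Such a sample need not exist. For weights $2,2,1,4$ and $n=3$, the last item would have to appear with probability $4/3$.

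Stream samplers such as Chao's procedure [1] and VarOpt [3] keep the sample size and cap the probabilities at 1. Hentschel, Haas, and Tian [8] keep proportionality and treat $n$ as an upper bound. Their main theorem [8, Theorem 1] states that the sample $S_t$ produced by EB-PPS after $t$ items satisfies $|S_t|\le n$ and

$$
\Pr(x_i\in S_t)=\rho_t w_i\quad(1\le i\le t),\qquad\text{where}\quad
\rho_t=\min\Bigl(\frac1{\max_{i\le t}w_i},\ \frac n{\sum_{i\le t}w_i}\Bigr). \tag{1}
$$

They also show that the sample size has optimal mean and variance, and that the processing time per item is $O(1)$ amortized but $\Theta(n)$ in the worst case.

Their proof, the only one we know, is an induction that invokes two theorems about *latent samples*, which consist of some "full" items and at most one "partial" item. These theorems establish the correctness of a Downsample operation with three main branches and a Union operation with four. They are proved by cases in [7, Theorems 4.1 and 4.2], building on [6].

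We use neither theorem. We store the items in an array and report a prefix of random length, so that appearance probabilities belong to cells. A swap cannot change their total. Hence, if a biased swap gives one item the right probability, the other items involved automatically have the right total. One swap of this kind performs Downsample, and a second performs Union. A third swap keeps the full items in random order, so that they share their total equally.

Several ingredients are borrowed. The sampling scheme and the optimality results are from [8]. The idea of settling the partial item first and treating the full items by symmetry appears in [6–8], where it is applied within the case analysis. Our second swap is the pivotal step of Deville and Tillé [4], also used by Srinivasan [9]. Cohen, Cormode, and Duffield [2] call it pair aggregation and describe it through conservation of expectations and sums. Our third swap is one step of the Fisher–Yates shuffle [5]. Our contribution is the array formulation, which removes the cases from the probability argument and the deletions from the algorithm.

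Section 2 gives the array algorithm and its complete proof. Section 3 checks that it is EB-PPS, by reading the published branches off a single formula. Section 4 treats runtime.

## 2. EB-PPS Sampling on an Array

Fix an integer $n\ge1$ and a stream of distinct items $x_1,x_2,\dots$ with positive weights $w_1,w_2,\dots$. Put $C_t=\rho_t\sum_{i\le t}w_i$. The definition of $\rho_t$ gives $C_1=1$ and $1\le C_t\le n$. For $t\ge2$ it gives

$$
C_t=\theta C_{t-1}+p,\qquad\text{where}\quad \theta=\rho_t/\rho_{t-1}\in(0,1],\quad p=\rho_tw_t\in(0,1]. \tag{2}
$$

The state is an array $a[1..n+1]$ of distinct entries together with a real *level* $C$. Cell $j$ has *mass*

$$c_j=\min\bigl(1,\max(0,\,C-j+1)\bigr).$$

The masses thus read $1,\dots,1,\ C-\lfloor C\rfloor,\ 0,\dots,0$ and sum to $C$. The mass of an item is the mass of its cell, or 0 if it is not in the array. We use two operations.

1. **Output** draws $V$ uniformly from $[0,1)$ and reports the first $\lfloor C+V\rfloor$ entries. Cell $j$ is reported with probability $c_j$, so *the appearance probability of an item is its expected mass.*

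2. **Trade**$(i,j,b)$, defined when $c_j\le b\le c_i$, swaps $a[i]$ and $a[j]$ with probability
$$q=\frac{b-c_j}{c_i-c_j}\qquad(0/0=0). \tag{3}$$
*The item that started in cell $j$ ends with expected mass* $qc_i+(1-q)c_j=b$.

In Algorithm 1, Rand$(r)$ is uniform on $\{1,\dots,r\}$, all random draws are independent, and Trade uses the masses at the current level. The sample $S_t$ is obtained by calling Output after $x_t$ has been processed.

**Algorithm 1.** EB-PPS on an array

```
1  a ← (x_1, followed by n distinct dummy items of weight 0);  C ← 1
2  for t = 2, 3, ...
3      θ ← ρ_t/ρ_{t−1};  p ← ρ_t·w_t;  m ← ⌊C⌋;  f ← C − m;  k ← ⌊θC⌋
4      C ← θC;     Trade(Rand(max(k,1)), m+1, θf)          // shrink
5      C ← C + p;  a[k+2] ← x_t;  Trade(k+1, k+2, p)       // insert
6      swap a[⌊C⌋] and a[Rand(⌊C⌋)]                        // mix
```

By (2), the level after step $t$ is $C_t$. All indices lie within the array, since $m\le n$ and $k\le\theta C_{t-1}<C_t\le n$.

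**Theorem 1.** *For every $t\ge1$ and $i\le t$, we have $\Pr(x_i\in S_t)=\rho_tw_i$. Moreover, $|S_t|\in\{\lfloor C_t\rfloor,\lceil C_t\rceil\}$, and so $|S_t|\le n$.*

*Proof.* The size claim is immediate from Output. Call the first $r$ cells *shuffled* if, given the set of items in them and all later entries, their order is uniformly random. We show by induction that after step $t$,

- (a) each item seen so far has expected mass $\rho_t$ times its weight, and
- (b) the first $\lfloor C_t\rfloor$ cells are shuffled.

Property (a) gives the stated probabilities and shows that dummies are reported with probability 0. Both properties hold for $t=1$. For $t\ge2$, write the level after line 4 as $D=\theta(m+f)=k+g$, where $0\le g<1$.

*Shrink.* At level $D$ the randomly chosen cell has mass $\min(1,D)$, and cell $m+1$ has mass $\max(0,D-m)$. The number $\theta f$ lies between these, so Trade takes the item in cell $m+1$ from mass $f$ to expected mass $\theta f$. The first $m+1$ cells have total mass $\theta m+\theta f$, which leaves an expected $\theta m$ for the $m$ items that had mass 1. By (b) they share it equally, getting $\theta$ each. These expectations are conditional on everything in the old array except the order of its first $m$ entries. All other items keep mass 0. Thus line 4 multiplies every expected mass by $\theta=\rho_t/\rho_{t-1}$.

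*Insert.* At level $D$, cells $k+1$ and $k+2$ have masses $g$ and $0$, so the overwritten item had no mass. Raising the level by $p\le1$ changes only these two masses, to $\min(1,g+p)$ and $\max(0,g+p-1)$. The number $p$ lies between them, so Trade gives $x_t$ expected mass $p=\rho_tw_t$. The two masses sum to $g+p$, so the item from cell $k+1$ keeps expected mass $g$.

*Mix.* Let $r=\lfloor C_t\rfloor\le k+1$. Line 6 swaps cells of mass 1, so (a) holds after step $t$. Since $k\le m$, the first $k$ cells were shuffled before line 4. They remain so, because line 4 treats them alike and line 5 does not touch them. Line 6 therefore starts from $(r-1)!$ equally likely orders of the first $r-1$ entries and makes one of $r$ equally likely swaps. This produces each of the $r!$ orders of the first $r$ entries exactly once, which proves (b). ∎

For completeness we include the optimality results [8, Theorems 2 and 3].

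**Theorem 2.** *Let $S$ be a random subset of $\{x_1,\dots,x_t\}$ with appearance probabilities proportional to the weights. Suppose that $C_t<n$, or that $|S|\le n$ always. Then $\mathrm E|S|\le C_t=\mathrm E|S_t|$. If equality holds, then $\operatorname{var}|S|\ge\operatorname{var}|S_t|$.*

*Proof.* Summing (1) gives $\mathrm E|S_t|=C_t$. Write $\Pr(x_i\in S)=\lambda w_i$. If $C_t<n$, then $\lambda\le1/\max_{i\le t}w_i=\rho_t$, so $\mathrm E|S|\le C_t$. Otherwise $\mathrm E|S|\le n=C_t$.

Let $r=\lfloor C_t\rfloor$. Every integer-valued random variable $N$ with mean $C_t$ satisfies

$$\operatorname{var}N=(C_t-r)(r+1-C_t)+\mathrm E\bigl[(N-r)(N-r-1)\bigr].$$

The last term is nonnegative, and it vanishes for $N=|S_t|$. ∎

## 3. Recovering the Operations on Latent Samples

We now check that these theorems apply to EB-PPS as published. This only requires comparing its branches with formula (3).

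A latent sample $(A,\pi,C)$ has a set $A$ of $\lfloor C\rfloor$ full items and a set $\pi$, which holds one partial item if $C$ is not an integer and is empty otherwise. Its output is $A\cup\pi$ with probability $C-\lfloor C\rfloor$, and $A$ otherwise. An array *represents* the latent sample whose full items are those of mass 1 and whose partial item is the one of mass strictly between 0 and 1. The two output rules then agree.

The algorithm of [8] has state $(\{x_1\},\emptyset,1)$ after the first item. We describe each later step using $m,f,k,g$ from Section 2. The subroutine Swap1 moves a uniformly chosen item of $A$ to $\pi$, and the former content of $\pi$, if any, to $A$.

First, Downsample lowers the size from $C=m+f$ to $\theta C=k+g$ by one of the following rules, emptying $\pi$ afterwards if $g=0$.

- **D1** ($k=0$). With probability $1-f/C$, apply Swap1. Then empty $A$.
- **D2** ($k=m$). With probability $1-(1-\theta f)/(1-g)$, apply Swap1. This includes $\theta=1$, when nothing changes.
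- **D3** ($0<k<m$). With probability $\theta f$, cut $A$ to a uniform $k$-subset and apply Swap1. Otherwise, cut $A$ to a uniform $(k+1)$-subset and move a uniform member of it to $\pi$, discarding the old partial item.

Then Union combines the result with a latent sample of size $p$ holding only $x_t$.

- **U1** ($g+p\le1$). Keep either $x_t$ or the partial item, choosing $x_t$ with probability $p/(g+p)$. The survivor is full if $g+p=1$ and partial otherwise.
- **U2** ($g+p>1$). Keep both, one as a full item and one as the partial item. The full one is $x_t$ with probability $(1-g)/(2-g-p)$.

These rules include $p=1$, when $x_t$ simply joins $A$.

**Theorem 3.** *For every $t$, the latent sample represented by the array of Algorithm 1 has the same distribution as the latent sample of EB-PPS. Hence Theorems 1 and 2 hold for the algorithm of [8].*

*Proof.* The two agree at $t=1$, so it suffices to compare one step from a given latent sample. The first three rows below evaluate (3) for line 4, and the last two evaluate it for line 5.

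| Rule | $c_i$ | $c_j$ | $q$ | Result with a swap | Result without a swap |
|---|---|---|---|---|---|
| D1 | $\theta C$ | $0$ | $f/C$ | only the old partial item remains | only one old full item remains, now partial |
| D2 | $1$ | $g$ | $\frac{\theta f-g}{1-g}$ | the partial item and one full item exchange roles | no roles change |
| D3 | $1$ | $0$ | $\theta f$ | the old partial item and $k-1$ old full items are full; another old full item is partial | $k$ old full items are full; another is partial |
| U1 | $g+p$ | $0$ | $\frac p{g+p}$ | $x_t$ survives | the partial item survives |
| U2 | $1$ | $g+p-1$ | $\frac{1-g}{2-g-p}$ | $x_t$ is the full one | $x_t$ is the partial one |

In rows D2 and D3, the resulting partial item is absent if $g=0$. By property (b), each selection of old full items in the table is uniform. Every row is therefore the rule that it names. ∎

## 4. Algorithmic Runtime

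As in [8], arithmetic operations, random draws, and array accesses have unit cost, and copying out a sample is charged separately. The following result strengthens the amortized bound of [8, Theorem 6].

**Theorem 4.** *Algorithm 1 processes every item in $O(1)$ worst-case time, using $n+1$ cells and $O(1)$ numbers.*

*Proof.* The running sum and maximum of the weights give $\rho_t$ in constant time. The rest of a step consists of $O(1)$ arithmetic operations and draws, one write, and at most three swaps. Dummies are never examined, so their cells need no initialization. ∎

The implementation in [8] pays for each item that it discards. Here, lowering the level discards any number of items at once, and the random order has already decided which ones.

## 5. Example: Arrival of a Heavy Item

Take $n=3$ and the weights $2,2,1,4$ from the introduction. After three items the level is $5/2$. The array holds $x_1$ and $x_2$ in random order, followed by $x_3$, with masses $1,1,\tfrac12$.

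The fourth item has $\theta=\tfrac12$ and $p=1$. Shrinking changes the masses to $1,\tfrac14,0$ and swaps $x_3$ into cell 1 with probability $\tfrac14$. This leaves expected mass $\tfrac54-\tfrac14=1$ for $x_1$ and $x_2$ to share. Insertion changes the masses to $1,1,\tfrac14$, writes $x_4$ into cell 3, and swaps it into cell 2 with certainty. The displaced item keeps its mass of $\tfrac14$. The appearance probabilities are therefore $\tfrac12,\tfrac12,\tfrac14,1$, as (1) requires.

## 6. Conclusion

The downsampling and union steps of EB-PPS are two instances of one biased swap. Conservation of mass, together with a random order on the full items, proves the exact PPS property, and the size bound holds because the sample is a prefix of length at most $n$. The same formulation yields a constant worst-case update time.
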